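\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Yc}{\widetilde Y^{\mathrm{corr}}}

\title{\textbf{Sequential Triple Robustness Without Induction}\\
\vspace{0.25em}
\large The Label-Recovery Score as a Weighted Average of Four Guesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A card transaction yields a fraud label only if it is approved,
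reported, and processed in time, and the label it yields can be wrong.
Dhama's Sequential Triply Robust estimator (STR) recovers the fraud
rate from such data. Its main theorem says that, given the corruption
rates, one correct model at each of the three gates is enough for
consistency. The original proof is a backward induction with two cases
at every gate.

We give a direct proof. The score is an average of four guesses of the
true label, with signed weights that sum to one. Each weight is
conditionally independent of the error of its guess, and one of the two
has conditional mean zero. The argument needs no induction, no nested
regressions, no identification formula, and no law for unobserved
covariates. We also supply the passage from fixed to estimated nuisance
functions, and we read off the exact bias under misspecification.
\end{abstract}

\section{Introduction}
\label{sec:intro}

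\subsection{The observation pipeline}

Dhama \cite{dhama} models the production of fraud labels by three
gates: authorization, reporting, and delay maturity. A transaction
stopped at any gate has no label. One that clears all three has a noisy
label. The STR uses a propensity and an outcome regression for each
gate, together with a correction for the noise.

The theorem that gives the estimator its name, \emph{sequential triple
robustness}, allows one of the two models to be wrong at each gate. Its
proof in \cite{dhama} starts at the last gate and assumes, at each
earlier gate, that the later ones have been dealt with. A remark there
describes this order as essential. We show that the gates can be
treated separately, all by the same line of argument.

\subsection{Main idea}

Let $Y^*$ be the true label. The three regressions $m_0,m_1,m_2$ and
the noise-corrected label $m_3$ are four guesses of $Y^*$. Collecting
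the coefficient of each guess writes the score as
$\phi=\sum_j c_jm_j$ with $\sum_j c_j=1$. Hence
\[
\phi-Y^*=\sum_{j=0}^3 c_j\,(m_j-Y^*).
\]
Among transactions that reach gate $j$ with a given history, $c_j$
depends only on the gate's decision and $m_j-Y^*$ depends only on the
true label. Ignorability makes them independent. A correct propensity
centers the first factor, and a correct regression centers the second.

\begin{example}[The four weights]
If every working propensity is $1/2$, then $(c_0,c_1,c_2,c_3)$ equals
$(1,0,0,0)$ for a declined transaction, $(-1,2,0,0)$ for an unreported
one, $(-1,-2,4,0)$ for an immature one, and $(-1,-2,-4,8)$ for a
labeled one.
\end{example}

\subsection{Contributions}

\paragraph{1. A direct proof.}
One factorization covers all three sufficient conditions of
\cite{dhama}, with label corruption and with signals that arrive
between gates (Theorem~\ref{thm:main}).

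\paragraph{2. A precise statement.}
Two points in \cite{dhama} need an interpretation: the populations over
which the regressions are averaged, and the regularity required of the
fitted models. We fix both, and show by counterexample that the theorem
fails if either is ignored (Section~\ref{sec:needed}).

\subsection{Roadmap}

Section~\ref{sec:related} compares earlier proofs.
Sections~\ref{sec:model} and~\ref{sec:estimator} set up the model and
the estimator. Section~\ref{sec:theory} contains the proof, and
Section~\ref{sec:discussion} discusses its scope.

\section{Related Work}
\label{sec:related}

\paragraph{Sequential double robustness.}
Without corruption, the STR is the augmented inverse-propensity
estimator for monotone missing data \cite{rrz,bang}. Its stage-wise
robustness is known as $2^K$-multiple or sequential double robustness
\cite{vrr,tchetgen,molina,luedtke,rrb}. Bradic, Ji, and Zhang
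\cite[Lemma~1]{bradic} state the two-stage population result with
regressions defined directly from the latent outcome, as ours are.

\paragraph{Recursive proofs.}
The product form of the bias appears in Luedtke et al.\
\cite[Lemma~1]{luedtke}, Rotnitzky, Robins, and Babino \cite{rrb}, and
D\'iaz et al.\ \cite[Lemma~1]{diaz}. These works expand a functional
defined by nested regressions. In \cite{diaz}, for instance, a
three-term identity is applied recursively across stages, and a separate
identification theorem equates the functional with the latent mean.
Comparing the score with $Y^*$ itself removes both steps.

\paragraph{Full-data proofs.}
These are the closest to ours. Rearranging the score around the
complete-data outcome goes back to Robins and Rotnitzky \cite{rr92}.
Tsiatis \cite[Ch.~10]{tsiatis} uses this rearrangement to prove double
robustness under monotone coarsening, with separate arguments for
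correct propensities and correct regressions. Bolouri
\cite[Proposition~2]{bolouri} quickly obtains the two-gate bias by
averaging the gates given the full data and then projecting on the
histories. Both assume that each gate is conditionally independent of
\emph{all} later covariates and the outcome jointly. The model of
\cite{dhama} assumes independence from $Y^*$ alone, and that averaging
step can then fail (Example~\ref{ex:reading}). To use these proofs one
would first have to construct suitable counterfactual signals for the
stopped transactions. We keep the rearrangement and condition each term
once, on a history that is actually observed.

\paragraph{Other ingredients.}
For a single gate, factorizing the error into two conditionally
independent residuals is the textbook proof of double robustness; see
\cite{lunceford} and \cite[Ch.~12]{ding}. The noise correction is the
one in \cite{natarajan}, and the cross-fitting argument in
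Corollary~\ref{cor:cross} is standard \cite{dml}. We claim none of these
devices as new. Our contribution is to show that the rearrangement and
the one-gate factorization suffice for the whole theorem, with the noise
as one more term.

\section{Problem Formulation}
\label{sec:model}

\subsection{Latent fraud and observed data}

Transactions are independent and identically distributed. Each has a
latent label $Y^*\in\{0,1\}$, and the target is $\Psi=\E[Y^*]$. Write
$(G_0,G_1,G_2)=(A,R,M)$ for the authorization, reporting, and maturity
indicators, and put
\[
S_0=1,\qquad S_{j+1}=S_jG_j .
\]
Thus $S_j=1$ means that stage $j$ is reached. In that case, for
$j\le2$, we observe $G_j$ and the history $H_j$. The histories are
nested: $H_0$ holds the pre-authorization features, $H_1=(H_0,W_1)$, and
$H_2=(H_1,W_2)$, where $W_1,W_2$ are later signals. When $S_3=1$ we also
observe a label $\widetilde Y\in\{0,1\}$. We set $H_3=H_2$ and write $Z$
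for the observed record.

\subsection{Nuisance functions and assumptions}

Abbreviate $\E_j[\,\cdot\,]=\E[\,\cdot\mid S_j=1,H_j]$. The true
propensities and regressions are
\begin{equation}
\label{eq:truth}
\pi_j=\E_j[G_j],\qquad \mu_j=\E_j[Y^*],\qquad j=0,1,2.
\end{equation}
In \cite{dhama} the propensities are called $e_0,r_0,p_0$.

\begin{assumption}[Sequential positivity and ignorability]
\label{ass:model}
For $j=0,1,2$, the propensity $\pi_j$ is bounded away from zero, and
$Y^*\perp G_j\mid S_j=1,H_j$.
\end{assumption}

\begin{remark}[These are the nested regressions]
\label{rem:nested}
The tower property and ignorability give
$\E[\mu_{j+1}\mid S_{j+1}=1,H_j]=\E[Y^*\mid S_{j+1}=1,H_j]=\mu_j$ for
$j=0,1$. The displayed recursion in \cite{dhama} conditions on $S_j=1$
in place of $S_{j+1}=1$, and the proof there treats the two versions as
equal. Section~\ref{sec:needed} shows that, when they differ, only
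\eqref{eq:truth} makes the theorem true. Our proof does not use the
recursion.
\end{remark}

\subsection{The corruption channel}

The corruption rates are
\[
\varepsilon_{10}=\Prob(\widetilde Y=0\mid Y^*=1,S_3=1,H_2),\qquad
\varepsilon_{01}=\Prob(\widetilde Y=1\mid Y^*=0,S_3=1,H_2),
\]
and are assumed to satisfy $\varepsilon_{10}+\varepsilon_{01}<1$. Since
$\E_3[\widetilde Y]=\varepsilon_{01}
+(1-\varepsilon_{10}-\varepsilon_{01})\E_3[Y^*]$, we have
\begin{equation}
\label{eq:noise}
\E_3[\Yc-Y^*]=0,\qquad\text{where}\quad
\Yc=\frac{\widetilde Y-\varepsilon_{01}}
{1-\varepsilon_{10}-\varepsilon_{01}} .
\end{equation}

\section{The Sequential Triply Robust Estimator}
\label{sec:estimator}

\subsection{The score and its weights}

A \emph{working collection} $\eta$ consists of propensities
$g_j(H_j)>0$ and regressions $m_j(H_j)$ for $j=0,1,2$, and of corruption
rates $a(H_2),b(H_2)$ with $a+b<1$. Any of them may be wrong. The true
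collection $\eta_0$ has $g_j=\pi_j$, $m_j=\mu_j$, and
$(a,b)=(\varepsilon_{10},\varepsilon_{01})$. We write $\eta(Z)$ for the
vector of these eight values. Entries for stages that $Z$ does not reach
play no role and are set to fixed constants. Put
\[
m_3=\frac{\widetilde Y-b}{1-a-b},\qquad
w_0=1,\qquad w_{j+1}=w_j\,\frac{G_j}{g_j}.
\]

\begin{definition}[Corruption-corrected STR \cite{dhama}]
The score is
\begin{equation}
\label{eq:score}
\phi(Z;\eta)=m_0+w_1(m_1-m_0)+w_2(m_2-m_1)+w_3(m_3-m_2).
\end{equation}
The estimator is
$\widehat\Psi=n^{-1}\sum_{t=1}^n\phi(Z_t;\widehat\eta_t)$, where
$\widehat\eta_t$ is the fitted collection used for transaction $t$. It
may be one fit to the whole sample, or it may be cross-fitted.
\end{definition}

The coefficient of $m_j$ in \eqref{eq:score} is
\begin{equation}
\label{eq:weights}
c_j=w_j-w_{j+1}=w_j\Bigl(1-\frac{G_j}{g_j}\Bigr)\quad(j\le2),
\qquad c_3=w_3 .
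\end{equation}
These weights sum to $w_0=1$, and $c_j=0$ unless $S_j=1$. Call $\eta$
\emph{integrable} if every $c_j$ and $c_jm_j$ has a finite mean.

\subsection{Estimated nuisance functions}

The proof in \cite{dhama} treats the fitted models as fixed functions
and applies the law of large numbers. The next assumption spells out
that convention. Let $T$ be uniform on $\{1,\dots,n\}$ and independent
of the data and the fits.

\begin{assumption}[Regular fits]
\label{ass:fits}
There is a fixed integrable collection $\eta$ with
$\widehat\eta_T(Z_T)-\eta(Z_T)\to0$ in probability. The scores
$\phi(Z_T;\widehat\eta_T)$ are uniformly integrable in $n$.
\end{assumption}

A component is \emph{consistently estimated} if its limit in $\eta$ is
the true function. For fixed nuisance functions the assumption is just
integrability. The convergence holds for uniformly convergent fits, for
continuous parametric models with convergent parameters, and for
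cross-fitted learners that converge in $L^1$. Uniform integrability
holds whenever the scores have an integrable envelope. For consistency
it is enough that the assumption hold after the fits are altered on an
event of vanishing probability. For bounded cross-fitted models,
Corollary~\ref{cor:cross} also covers wrong models that have no limit.

\section{Theory}
\label{sec:theory}

\subsection{Sequential triple robustness}

\begin{theorem}[Sequential triple robustness]
\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:fits} hold, with the
corruption rates known or consistently estimated. Suppose that for each
$j=0,1,2$ at least one of $\pi_j$ and $\mu_j$ is consistently estimated.
Then $\widehat\Psi\to\Psi$ in probability.

In particular, it suffices to estimate consistently
\begin{enumerate}[label=(\roman*),nosep]
\item all three propensities; or
\item all three regressions; or
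\item one of $\pi_0$ and $(\mu_0,\mu_1)$, one of $\pi_1$ and
$(\mu_1,\mu_2)$, and one of $\pi_2$ and $\mu_2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: The limiting score is unbiased.}
Because the weights sum to one,
\begin{equation}
\label{eq:key}
\phi(Z;\eta)-Y^*=\sum_{j=0}^3 c_j\,(m_j-Y^*).
\end{equation}
Term $j$ vanishes unless $S_j=1$. Condition on $S_j=1$ and $H_j$, which
fixes $w_j=1/(g_0\cdots g_{j-1})$. The two factors are then independent.
Indeed, for $j\le2$ one is a function of $G_j$ and the other of $Y^*$,
and for $j=3$ the first is constant. By \eqref{eq:truth},
\eqref{eq:noise}, and \eqref{eq:weights},
\[
\E_j[c_j]=w_j\Bigl(1-\frac{\pi_j}{g_j}\Bigr),\quad
\E_j[m_j-Y^*]=m_j-\mu_j\quad(j\le2),\qquad
\E_3[m_3-Y^*]=0 .
\]
By hypothesis, every term therefore has a factor with conditional mean
zero. So $\E[\phi(Z;\eta)]=\Psi$.

\smallskip\noindent
\textbf{Step 2: The fits may be replaced by their limits.}
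Let $D_n=\phi(Z_T;\widehat\eta_T)-\phi(Z_T;\eta)$. The score is a
continuous function of $\eta(Z)$ and the observed binary variables, and
the law of $Z_T$ does not depend on $n$. Hence $D_n\to0$ in probability,
and uniform integrability gives
\[
\E\Bigl|\widehat\Psi-\frac1n\sum_{t=1}^n\phi(Z_t;\eta)\Bigr|
\le\E|D_n|\longrightarrow0 .
\]
The average on the left tends to $\Psi$ by Step~1 and the law of large
numbers.
\end{proof}

\begin{remark}[Why the order of the gates is irrelevant]
Term $j$ of \eqref{eq:key} contains no model from a later stage. Earlier
models enter it only through $w_j$, which the conditioning fixes whether
they are right or wrong. The same proof thus applies to any finite
number of gates.
\end{remark}

\subsection{Remainder structure}

The factorization in Step~1 does not require any model to be correct.
For every integrable $\eta$ it gives the exact bias
\begin{equation}
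\label{eq:bias}
\begin{split}
\E[\phi(Z;\eta)]-\Psi
={}&\sum_{j=0}^2\E\Bigl[\frac{w_j}{g_j}\,(g_j-\pi_j)(m_j-\mu_j)\Bigr]\\
&+\E\Bigl[w_3\,
\frac{(a-\varepsilon_{10})\mu_2-(b-\varepsilon_{01})(1-\mu_2)}{1-a-b}
\Bigr].
\end{split}
\end{equation}
The last fraction is $\E_3[m_3-Y^*]$. It follows from the formula for
$\E_3[\widetilde Y]$, since $\E_3[Y^*]=\mu_2$ by ignorability. Below,
$\|\cdot\|$ is the $L^2$ norm restricted to transactions that reach the
relevant stage.

\begin{corollary}[Cross-fitting]
\label{cor:cross}
Let Assumption~\ref{ass:model} hold. Split the sample into a fixed
number of folds, independently of the data, and score each fold with a
fit trained on the others. Suppose that, for some $\delta>0$, all fits
satisfy $\delta\le\widehat g_j\le1$ and $|\widehat m_j|\le1/\delta$ for
$j\le2$, as well as $\widehat a,\widehat b\ge0$ and
$\widehat a+\widehat b\le1-\delta$. Let $\rho_n$ be the maximum over
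folds of
\[
\sum_{j=0}^2\|\widehat g_j-\pi_j\|\,\|\widehat m_j-\mu_j\|
+\|\widehat a-\varepsilon_{10}\|+\|\widehat b-\varepsilon_{01}\| .
\]
\begin{enumerate}[label=(\alph*)]
\item We have $\widehat\Psi-\Psi=O_p(n^{-1/2}+\rho_n)$. So
$\widehat\Psi$ is consistent if the corruption rates and one model per
gate are $L^2$-consistent, whether or not the other models converge.
\item If all components are $L^2$-consistent and
$\rho_n=o_p(n^{-1/2})$, then $\sqrt n\,(\widehat\Psi-\Psi)$ converges in
law to $\mathcal N\bigl(0,\Var\,\phi(Z;\eta_0)\bigr)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix a fold and condition on its fit. Its scores are independent and
uniformly bounded. By \eqref{eq:bias} and Cauchy--Schwarz, their common
mean is $\Psi+O(\rho_n)$. By Chebyshev's inequality, their centered sum
is $O_p(\sqrt n)$. Adding the folds proves (a).

In (b), consistency forces $\eta_0$ to obey the same bounds as the fits,
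and within those bounds the score is Lipschitz in $\eta(Z)$. The
differences $\phi(Z_t;\widehat\eta_t)-\phi(Z_t;\eta_0)$ in a fold thus
have conditional variance $o_p(1)$ and conditional mean $O(\rho_n)$.
Their sum is $o_p(\sqrt n)$, again by Chebyshev's inequality. The central
limit theorem for $\phi(Z_t;\eta_0)$ finishes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Why the two interpretations are needed}
\label{sec:needed}

Nothing in this subsection is used in the proofs above.

\begin{example}[Averaging over the wrong population]
\label{ex:reading}
Let $H_0$ be trivial, let $A$ and $Y^*$ be independent fair bits, and
let $W_1=AY^*$. Take $R=M=1$, with no $W_2$ and no corruption.
Assumption~\ref{ass:model} holds and $\mu_1=\mu_2=W_1$. Averaging $W_1$
over all transactions, including the declined ones, gives $m_0=1/4$ in
place of $\mu_0=1/2$. With this $m_0$ and $m_1=m_2=W_1$, the score has
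mean $1/4+1/(8g_0)$. This equals $\Psi=1/2$ only if $g_0$ is correct, so
condition~(ii) would not suffice. Note also that
$\Prob(A=1\mid Y^*=1,W_1=1)=1\ne\pi_0$: conditioning on the full data
does not replace a gate by its propensity.
\end{example}

In fact \eqref{eq:truth} is forced. Use the true corruption rates, with
$S_3\Yc$ integrable. Suppose that bounded regressions $m_0,m_1,m_2$ make
the score unbiased for all propensities bounded away from zero, as
condition~(ii) requires. Take the true propensities, but halve $\pi_j$
on an event $B$ determined by $H_j$. Then \eqref{eq:bias} gives
$\E[w_j\mathbf 1_B(m_j-\mu_j)]=0$. As $B$ is arbitrary, $m_j=\mu_j$
almost surely on $\{S_j=1\}$.

\begin{example}[Irregular fits]
Let $H_0=H_1=H_2=X$ be uniform on $(0,1)$, and use the true propensities
and corruption rates.

First let $A,Y^*$ be fair bits, independent of each other and of $X$,
with $R=M=1$ and no corruption. Fit regressions that reproduce each
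observed label at its own $X_t$ and are zero elsewhere. Then
$\widehat\Psi=n^{-1}\sum_tA_tY_t^*\to1/4\ne\Psi$. So a wrong model
fitted to the same sample cannot be completely arbitrary.

Next let every label be observed, with
$\varepsilon_{10}=\varepsilon_{01}=(1-X^2)/2$. Then
$\phi=\Yc=\tfrac12\pm\tfrac12X^{-2}$. Here
$n\,\Prob(|\phi|>n)\to\infty$, so the weak law of large numbers fails.
Some integrability condition is therefore needed too.
\end{example}

\subsection{What the proof does and does not cover}

We have proved the robustness theorem of \cite{dhama}, including its
corruption-corrected form, and a normal limit for the cross-fitted
estimator. We do not treat that paper's separate results on the
semiparametric lower bound, shrinkage, or sensitivity.

Its training-delay theorem, which appears under the local heading ``The
main result,'' is also separate, and does not hold as printed. For
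$C_1,\lambda,\nu>0$, its objective
$C_1/(1-e^{-\lambda\Delta})+\nu\Delta$ has the increasing derivative
$\nu-C_1\lambda/\{4\sinh^2(\lambda\Delta/2)\}$. The minimizer is
therefore
\[
\Delta^*=\frac2\lambda\operatorname{arsinh}
\sqrt{\frac{C_1\lambda}{4\nu}}\;>\;0,
\]
whereas the printed formula gives zero whenever $C_1\lambda\le\nu$.

\section{Conclusion}
\label{sec:conclusion}

Measured against the latent label, the error of the STR score is a sum
of four products, one for each gate and one for the noise. Each product
has conditionally independent factors, and a correct model centers one
of them. Sequential triple robustness then follows from the law of large
numbers.

\begin{thebibliography}{99}
\small

\bibitem{bang}
H.~Bang and J.~M. Robins.
Doubly robust estimation in missing data and causal inference models.
\emph{Biometrics}, 61:962--972, 2005.

\bibitem{bolouri}
K.~Bolouri.
Efficient estimation and the cost of complete-case coarsening under
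monotone sequential MAR. arXiv:2609.17778, 2026.

\bibitem{bradic}
J.~Bradic, W.~Ji, and Y.~Zhang.
High-dimensional inference for dynamic treatment effects.
arXiv:2110.04924, 2021.

\bibitem{dml}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen,
W.~Newey, and J.~Robins.
Double/debiased machine learning for treatment and structural
parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem{dhama}
G.~Dhama.
Causal label recovery in payment networks: A sequential triply robust
estimator under authorization, reporting, delay, and label corruption.
arXiv preprint, May 2026.

\bibitem{diaz}
I.~D\'iaz, N.~Williams, K.~L. Hoffman, and E.~J. Schenck.
Non-parametric causal effects based on longitudinal modified treatment
policies. arXiv:2006.01366, 2020.

\bibitem{ding}
P.~Ding.
\emph{A First Course in Causal Inference}. Chapman \& Hall/CRC, 2024.

\bibitem{luedtke}
A.~R. Luedtke, O.~Sofrygin, M.~J. van~der~Laan, and M.~Carone.
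Sequential double robustness in right-censored longitudinal models.
arXiv:1705.02459, 2017.

\bibitem{lunceford}
J.~K. Lunceford and M.~Davidian.
Stratification and weighting via the propensity score in estimation of
causal treatment effects: A comparative study.
\emph{Statistics in Medicine}, 23:2937--2960, 2004.

\bibitem{molina}
J.~Molina, A.~Rotnitzky, M.~Sued, and J.~M. Robins.
Multiple robustness in factorized likelihood models.
\emph{Biometrika}, 104:561--581, 2017.

\bibitem{natarajan}
N.~Natarajan, I.~S. Dhillon, P.~Ravikumar, and A.~Tewari.
Learning with noisy labels.
In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{rr92}
J.~M. Robins and A.~Rotnitzky.
Recovery of information and adjustment for dependent censoring using
surrogate markers.
In \emph{AIDS Epidemiology: Methodological Issues}, pages 297--331.
Birkh\"auser, 1992.

\bibitem{rrz}
J.~M. Robins, A.~Rotnitzky, and L.~P. Zhao.
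Estimation of regression coefficients when some regressors are not
always observed.
\emph{Journal of the American Statistical Association}, 89:846--866,
1994.

\bibitem{rrb}
A.~Rotnitzky, J.~M. Robins, and L.~Babino.
On the multiply robust estimation of the mean of the g-functional.
arXiv:1705.08582, 2017.

\bibitem{tchetgen}
E.~J. Tchetgen~Tchetgen.
A commentary on G.~Molenberghs's review of missing data methods.
\emph{Drug Information Journal}, 43:433--435, 2009.

\bibitem{tsiatis}
A.~A. Tsiatis.
\emph{Semiparametric Theory and Missing Data}. Springer, 2006.

\bibitem{vrr}
S.~Vansteelandt, A.~Rotnitzky, and J.~Robins.
Estimation of regression models for the mean of repeated outcomes under
nonignorable nonmonotone nonresponse.
\emph{Biometrika}, 94:841--860, 2007.

\end{thebibliography}

\end{document}
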